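# Learning Walk-Summable Graph Gaussian Processes from One Snapshot

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian processes on graphs are commonly tuned by marginal likelihood on part of a single snapshot and scored on the remaining nodes. The training values are dependent and need not be identically distributed, so it is unclear why this should work. We prove that it works when the true and candidate covariances are *walk-summable*. This class contains every kernel with an M-matrix precision, with or without independent noise. Suppose that a centred Gaussian snapshot on $n$ nodes is observed at $m$ uniformly random nodes. Among $N\ge2$ walk-summable candidates that include the truth, the marginal likelihood selects one whose expected excess held-out log loss, capped at one nat per node, is $O(\log N/\min\{m,n-m\})$. The constant does not depend on the graph, the correlation length or the condition number. The statement fails for spectral-stationary kernels, even with two candidates.

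We apply the theory to variance-coupled Gaussian processes with polynomially bounded parameters and a fixed training fraction. A penalised marginal likelihood fits a spatially varying exponent without a partition and has excess loss $O((1+k)\log n/n)$, where $k$ is the resistance-weighted size of the regime boundary. For $k\ge8$ this is minimax optimal up to the logarithm on every connected graph with a non-degenerate auxiliary signal. When degrees, weights, auxiliary, coupling and noise are bounded, we also obtain a nearly optimal finite-sample bound for the exponent itself.

## 1 Introduction

A sensor network often supplies one partially observed snapshot, such as a day of traffic speeds or a year of pollution averages. Graph Gaussian processes (GPs) [2] turn it into predictive distributions at the unobserved nodes. The kernel is chosen by marginal likelihood, so the same readings both select the model and condition its predictions.

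Learning from one realisation is traditionally justified by stationarity, which lets different regions act as replicates. Heterogeneous networks lack this justification. Sesh Kumar and Borovitskiy [1] proposed *variance-coupled Gaussian processes* (VCGPs) for such networks. An exponent $\gamma$ decides whether highly variable nodes are coupled strongly or weakly to their neighbours. They report good held-out performance and leave two questions open: finite-sample bounds for $\gamma$, and learning a spatially varying $\gamma$ without a prescribed partition. Behind both is a more basic question. How much non-stationarity can one snapshot support before held-out predictions deteriorate?

The guarantees we know of do not answer it. They are asymptotic, or assume stationarity, or control the fit only at the training nodes (Section 2).

**Our approach.** The VCGP precision is an M-matrix, a fact used in [1] to show that correlations are non-negative. We show that this property also makes the marginal likelihood generalise. It lets us dominate the error at a held-out node by a local energy in an electrical network. These energies survive random deletion of training nodes, and their leave-one-out total is controlled by the likelihood.

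**Contributions.**

1. **Generalisation:** For walk-summable Gaussian models and a uniformly random split, we bound the capped excess held-out loss by the training likelihood gap plus a description length, divided by $\min\{m,n-m\}$. The constants are absolute (Theorems 1 and 2).
2. **Limits:** No such bound holds for spectral-stationary kernels, or for the squared-precision VCGP variant (Proposition 3).
3. **Variance-coupled models:** For a fixed training fraction and a non-degenerate auxiliary, we find the minimax rate for a spatially varying exponent on every connected graph, up to a logarithm of the size and parameter range (Theorem 4). Under boundedness assumptions we also bound the error in $\gamma$ (Theorem 5).

## 2 Background and Motivation

**Variance-coupled Gaussian processes.** Let $G=(V,E,w)$ have $n$ nodes, non-negative weights and Laplacian $L$. Fix a positive auxiliary signal $D=\operatorname{diag}(d_i)$. For $\theta=(\gamma,\tau,s,\sigma^2)$ with $\gamma\in\mathbb R^V$, set
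$$
H_\gamma=\operatorname{diag}(d_i^{-\gamma_i}),\qquad Q_\gamma=D^{-1}+2\tau H_\gamma^{1/2}LH_\gamma^{1/2},\qquad \Sigma_\theta=sQ_\gamma^{-1}+\sigma^2I .
$$
A constant $\gamma$ gives the scalar model of [1], and a piecewise constant $\gamma$ gives its full-edge multi-regime model. A kernel is *spectral-stationary* if it is a positive function of $L$.

**The single-snapshot protocol.** Let $y\sim\mathcal N(0,\Sigma)$. Let $S\subset V$ be an independent, uniformly random set of size $m$, where $1\le m<n$. Write
$$p=m/n,\qquad m_*=\min\{m,n-m\}.$$
For a candidate covariance $\Sigma'$, let $\mathcal L(\Sigma')$ be the log marginal likelihood of $y_S$. Let $\Pi_i$ and $\Pi_i'$ be the laws of $y_i$ given $y_S$ under $\Sigma$ and $\Sigma'$. The *held-out risk* is
$$
\mathcal R(\Sigma')=\frac1{n-m}\sum_{i\notin S}\min\{1,\mathrm{KL}(\Pi_i\|\Pi'_i)\}.
$$
The same formula defines the risk of any rule that maps $(S,y_S)$ to predictive laws. Each divergence is the conditional expectation of the excess negative log-likelihood (NLL) over an oracle that knows $\Sigma$. By Pinsker's inequality, $\sqrt{\mathcal R}$ also bounds the average coverage error of predictive intervals.

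Some cap is needed. Two kernels that differ only in the sign of one correlation $\pm\rho$ are indistinguishable when one of its two nodes is held out, and the cost of selecting the wrong kernel diverges as $\rho\to1$.

We measure the error in the whole covariance, held-out nodes included, by
$$
\Phi(\Sigma,\Sigma')=\operatorname{tr}\Big[\big((\Sigma+\Sigma')^{-1}(\Sigma-\Sigma')\big)^2\Big]=\sum_{j=1}^n\Big(\frac{\lambda_j-1}{\lambda_j+1}\Big)^2,
$$
where the $\lambda_j$ are the eigenvalues of $\Sigma^{-1}\Sigma'$.

**Earlier guarantees.** The classical theory of covariance estimation and plug-in kriging is asymptotic [3–6]. Siviero et al. [7] prove a finite-sample rate $n^{-1/2}$ for stationary isotropic fields on a regular grid, predicting an independent copy of the field. Dagan et al. [11] learn Ising models from one fully observed sample, with constants exponential in the interaction strength. Kelner et al. [13] learn walk-summable Gaussian models without condition-number bounds, from independent, fully observed samples.

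Closest to our setting is the minimum-complexity argument of Barron and Cover [8], developed by Zhang [9], which controls the fitted law of the training data. Recently, Sigrist [10] gave a single-realisation bound for non-stationary models with $r$ parameters. It is of order $r\log n/n$ and concerns the conditionals at the training locations, each given its predecessors.

**A generalisation gap.** Held-out predictions condition on the *entire* training set, and these conditionals never appear in the training likelihood. Proposition 3 shows that they can be wrong at every node even when the training law is known almost exactly. The next section gives a structural condition that excludes this.

## 3 Walk-Summable Gaussian Processes

**The class.** We use a condition from the study of Gaussian belief propagation [12].

**Definition 1 (Walk-summability).** For symmetric $Q$, let $\langle Q\rangle$ have diagonal entries $Q_{ii}$ and off-diagonal entries $-|Q_{ij}|$. A precision $Q$, and its covariance $Q^{-1}$, are *walk-summable* if $\langle Q\rangle$ is positive definite.

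The class contains:

- all VCGPs with kernel $sQ_\gamma^{-1}$, including the block variants of [1];
- the free per-node precision $D^{-1}+2\tau H^{1/2}LH^{1/2}$, for any positive diagonal $H$;
- the same models with a signed Laplacian, proposed in [1] for heterophilic signals.

It is closed under marginalisation and under adding independent noise with arbitrary node variances (Lemma 6).

### 3.1 Generalisation of the marginal likelihood

Throughout, $c$ and $C$ denote positive absolute constants.

**Theorem 1 (The training likelihood detects held-out error).** *Let $\Sigma$ and $\Sigma'$ be walk-summable covariances on $V$, and let $1\le m<n$.*

1. (**Covariance**)
$$\mathbb E\exp\Big\{\tfrac12\big(\mathcal L(\Sigma')-\mathcal L(\Sigma)\big)+\tfrac16p^4\,\Phi(\Sigma,\Sigma')\Big\}\le2 .$$
2. (**Prediction**)
$$\mathbb E\exp\Big\{\tfrac12\big(\mathcal L(\Sigma')-\mathcal L(\Sigma)\big)+10^{-6}\,m_*\,\mathcal R(\Sigma')\Big\}\le2 .$$

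Part (2) is our main result. The probability that a candidate fits the training data as well as the truth, yet has held-out risk at least $r$, is at most $2e^{-cm_*r}$. This is the behaviour of $m_*$ independent samples, and it holds at any strength of dependence. The proof is in Appendix A.

The exponential form allows a bound that is uniform over a family. Say that $\Sigma'$ is *close* to $\Sigma^\circ$ if $e^{-\epsilon}\Sigma^\circ\preceq\Sigma'\preceq e^{\epsilon}\Sigma^\circ$ with $\epsilon=1/(8n^2)$.

**Theorem 2 (Uniform held-out bound).** *Let $\Sigma$ be walk-summable. Let $(\Sigma_j)$ be a countable family of walk-summable covariances, with description lengths $\pi_j$ satisfying $\sum_je^{-\pi_j}\le1$. With probability at least $1-\delta$, for all $j$ and all $\Sigma'$ close to $\Sigma_j$,*
$$
m_*\mathcal R(\Sigma')+p^4\Phi(\Sigma,\Sigma')\le C\Big[\mathcal L(\Sigma)-\mathcal L(\Sigma')+2\pi_j+2\log\frac{20}{\delta}\Big].
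$$

**Interpretation.** If the truth is one of $N$ candidates, the likelihood maximiser has risk at most $C\log(20N/\delta)/m_*$. The candidates may use different graphs, auxiliaries and partitions, and no validation fold is needed. The truth need not belong to the family. The bound also covers the output of a local optimiser, at the price of its likelihood gap. The proof is in Appendix B.

### 3.2 Stationarity does not suffice

**Proposition 3 (Failure outside the class).** *For every $1\le m<n$ there are two covariances on $n$ nodes such that every prediction rule has $\mathbb E\mathcal R\ge1/4$ under one of them. They can be chosen in either of two ways.*

1. (**Stationary kernels**) *Both are spectral-stationary on the unweighted path.*
2. (**Squared precisions**) *Both have the form $Q_\gamma^{-2}$, with the same weighted graph, auxiliary and exponent, and different $\tau$.*

For two walk-summable candidates the risk is $O(1/m_*)$. Part (2) therefore separates the basic VCGP from its smoother variant in [1]. The examples, given in Appendix C, are severely ill-conditioned. They do not exclude guarantees for well-conditioned smooth kernels.

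## 4 Inference for Variance-Coupled Gaussian Processes

**Learning regimes without a partition.** Let $G$ be connected, with effective resistances $r_{ij}$. We measure the size of the regime boundary by
$$
\operatorname{cut}(\gamma)=\sum_{\{i,j\}\in E}w_{ij}r_{ij}\,\mathbf 1\{\gamma_i\ne\gamma_j\}.
$$
Cesa-Bianchi et al. [14] used this quantity to characterise online node classification. It is the expected number of boundary edges in a random spanning tree, so it is at most $n-1$ and at most the number of boundary edges.

Choose $M\ge n$ so that all $d_i\in[1/M,M]$ and all weighted degrees are at most $M$. Let $\Theta_M$ be the box
$$\gamma\in[-8,8]^V,\qquad \tau,s\in[1/M,M],\qquad \sigma^2\in[0,M].$$
The range of $\gamma$ is the one used in [1]. For a non-empty closed $\Theta\subseteq\Theta_M$, define
$$
\hat\theta\in\operatorname*{arg\,max}_{\theta\in\Theta}\big\{\mathcal L(\Sigma_\theta)-100\operatorname{cut}(\gamma)\log M\big\}. \tag{1}
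$$
If $\Theta$ contains only constant exponents, this is the ordinary marginal likelihood estimator.

**Theorem 4 (Rate for a spatially varying exponent).** *Let $G$ be any connected weighted graph, and put $Z=m_*\mathcal R(\Sigma_{\hat\theta})+p^4\Phi(\Sigma,\Sigma_{\hat\theta})$.*

1. (**Upper bound**) *For every walk-summable truth $\Sigma$,*
$$
\mathbb EZ\le C\inf_{\theta\in\Theta}\Big\{\mathrm{KL}\big(\mathcal N(0,\Sigma)\,\|\,\mathcal N(0,\Sigma_\theta)\big)+(1+\operatorname{cut}(\gamma))\log M\Big\}.
$$
*If $\Sigma=\Sigma_\theta$ with $\theta\in\Theta$, then $Z\le C[(1+\operatorname{cut}(\gamma))\log M+\log(1/\delta)]$ with probability at least $1-\delta$.*
2. (**Lower bound**) *Suppose that the auxiliary is non-degenerate, in the sense that at least half of the nodes satisfy $|\log d_i|\ge0.1$ and $d_i\max_jw_{ij}\ge1/M$. Let $8\le k\le n$. For every prediction rule there is $\theta\in\Theta_M$ with $\operatorname{cut}(\gamma)\le k$ under which $\mathbb E\mathcal R\ge c\,pk/n$.*

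For a fixed training fraction, the minimax risk is thus $k/n$ up to the factor $\log M$. Estimator (1) attains it without knowing $k$, the number of regimes or their shapes. At $k=n$, part (2) shows that a free exponent at every node cannot be learned from one snapshot, which confirms the premise of [1]. The proof is in Appendix D.

**Recovering the exponent.** Reading $\hat\gamma$ as a diagnostic requires separating it from the unknown scale, diffusion strength and noise. Write $h_i=(2\tau/s)d_i^{-\gamma_i}$ for the coupling strength at node $i$. Let $\mathcal V=\sum_i(\log d_i-\overline{\log d})^2$, where the bar denotes the average over nodes.

**Theorem 5 (Finite-sample recovery).** *Let $b\ge2$. Suppose that $G$ is connected, each node has at most $b$ neighbours, $n\ge b+2$, and all $d_i$ and all non-zero weights lie in $[1/b,b]$. Let $\Theta^b$ consist of the $\theta\in\Theta_M$ with $\tau/s\in[1/b,b]$, $s\ge1/b$ and $\sigma^2\le b$. The following hold with constants depending only on $b$.*

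1. (**Coupling and noise**) *For all $\theta,\theta'\in\Theta^b$,*
$$\sum_i\log^2(h_i'/h_i)+n(\sigma'^2-\sigma^2)^2\le C_b\,\Phi(\Sigma_\theta,\Sigma_{\theta'}).$$
2. (**Scalar exponent**) *Let $\mathcal V>0$, and let $\Theta$ be the constant-exponent part of $\Theta^b$. If the truth lies in $\Theta$, then with probability at least $1-\delta$,*
$$(\hat\gamma-\gamma)^2\le \frac{C_b\log(M/\delta)}{p^4\,\mathcal V}.$$
*Every estimator of $\gamma$ has worst-case mean squared error at least $c_b\min\{1,1/\mathcal V\}$ over $\Theta$.*

**Remarks.** The parameter $\tau$, which sets the correlation length, may be as large as $M$, and it enters only through $\log M$. Part (1) combined with Theorem 4 also bounds the error in a spatially varying coupling field. The proof is in Appendix E.

## 5 Discussion and Conclusion

For walk-summable models, one randomly split snapshot supports kernel selection at the rate familiar from independent data. Stationarity is neither necessary nor sufficient for this. Within the variance-coupled family, the statistical cost of non-stationarity is the resistance-weighted size of the regime boundary.

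**Limitations.** We assume a centred Gaussian truth and a uniformly random training set. The constants are not optimised and are too large to give numerical certificates on the datasets of [1]. We do not give an efficient algorithm for (1). Theorem 5, unlike the prediction bounds, needs bounded degrees.

**Future work.** It remains to find a tractable relaxation of (1) with the same rate, and to decide which smoother kernels generalise on bounded-degree graphs.

## Appendix

The appendix proves (**A**) Theorem 1, (**B**) Theorem 2, (**C**) Proposition 3, (**D**) Theorem 4 and (**E**) Theorem 5.

## A Full proof of Theorem 1

**Notation.** $A_B$ is a principal submatrix of $A$, $A_B^{-1}$ is the inverse of that submatrix, and $A_{T|S}=A_T-A_{TS}A_S^{-1}A_{ST}$. We write $B\pm i$ for adding or removing a node. Given two covariances, put
$$
\Gamma=\tfrac12(\Sigma+\Sigma'),\qquad P=\tfrac12(\Sigma^{-1}+\Sigma'^{-1}),\qquad \Xi=\tfrac12\Gamma^{-1/2}(\Sigma-\Sigma')\Gamma^{-1/2}.
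$$
The two covariances equal $\Gamma^{1/2}(I\pm\Xi)\Gamma^{1/2}$. Hence $\|\Xi\|<1$ and
$$
P=\Gamma^{-1/2}(I-\Xi^2)^{-1}\Gamma^{-1/2}\succeq\Gamma^{-1},\qquad \Phi=\|\Xi\|_F^2=\operatorname{tr}(I-P^{-1}\Gamma^{-1}). \tag{2}
$$
The geometric mean of the two Gaussian densities is $\alpha$ times the density of $\mathcal N(0,P^{-1})$, where
$$
\alpha=\det(I-\Xi^2)^{1/4}\le e^{-\Phi/4}. \tag{3}
$$
We write $\Phi_B$ and $\alpha_B$ for these quantities formed from $\Sigma_B,\Sigma'_B$, with $\Phi_\emptyset=0$.

**Strategy.** For part (1), we show that $B\mapsto\Phi_B$ has a self-bounding property of the kind studied in [15], so a random subset retains a fixed share of $\Phi$. For part (2), we bound an exponential moment of the held-out loss by $e^{\Phi}$, using an electrical network and a martingale. A small power of this bound is then offset by part (1).

We start with known properties of the class (see [12, 13]) and one consequence.

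**Lemma 6.**

1. *Positive combinations of walk-summable precisions are walk-summable.*
2. *A precision is walk-summable exactly when it is strictly diagonally dominant after some positive rescaling of the coordinates.*
3. *Marginalisation and addition of independent Gaussian noise preserve walk-summability.*
4. *If $P$ is a walk-summable precision and $\Gamma\succeq P^{-1}$, then*
$$\sum_i\Big(1-\frac{(\Gamma^{-1})_{ii}}{P_{ii}}\Big)\le2\operatorname{tr}(I-P^{-1}\Gamma^{-1}). \tag{4}$$

*Proof.* Walk-summability of $Q$ says that $\sum_{i\ne j}|Q_{ij}x_ix_j|<\sum_iQ_{ii}x_i^2$ for all $x\ne0$. This gives (1), the "if" direction of (2), and $Q\preceq2\operatorname{Diag}(Q)$. For the other direction, $\langle Q\rangle$ is a positive definite M-matrix, so $a=\langle Q\rangle^{-1}\mathbf 1$ is positive. Then $\operatorname{diag}(a)Q\operatorname{diag}(a)$ is strictly diagonally dominant.

Gaussian elimination preserves strict diagonal dominance, which proves the claim about marginals. For noise, the joint precision of the latent vector $f$ and the noisy readings has quadratic form $f^\top Qf+\sum_i(y_i-f_i)^2/\sigma_i^2$, summed over nodes with $\sigma_i>0$. It is walk-summable, and we marginalise.

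Finally, the left side of (4) is $\operatorname{tr}[\operatorname{Diag}(P)^{-1}(P-\Gamma^{-1})]$. Use $P-\Gamma^{-1}\succeq0$ and $\operatorname{Diag}(P)^{-1}\preceq2P^{-1}$. ∎

### Part (1): covariance

**Step 1: self-bounding.** We claim that for every $B\subseteq V$,
$$
0\le\Phi_B-\Phi_{B-i}\le2\quad(i\in B),\qquad \sum_{i\in B}(\Phi_B-\Phi_{B-i})\le4\Phi_B. \tag{5}
$$
Form $\Gamma,P,\Xi$ from $\Sigma_B,\Sigma_B'$. By Lemma 6, $P$ is walk-summable. Let $a$ be the $i$-th column of $\Gamma^{-1/2}$, normalised to unit length. Then $I-aa^\top$ projects onto the span of the columns $j\ne i$ of $\Gamma^{1/2}$. Consequently $\Phi_{B-i}=\|(I-aa^\top)\Xi(I-aa^\top)\|_F^2$, and
$$\Phi_B-\Phi_{B-i}=2\|\Xi a\|^2-(a^\top\Xi a)^2\in[0,\,2\|\Xi a\|^2].$$
By (2) and Jensen's inequality for the spectral measure of $\Xi^2$ at $a$,
$$\frac{P_{ii}}{(\Gamma^{-1})_{ii}}=a^\top(I-\Xi^2)^{-1}a\ge\frac1{1-\|\Xi a\|^2}.$$
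Thus $\|\Xi a\|^2\le1-(\Gamma^{-1})_{ii}/P_{ii}$. Summing over $i$ and using (4) proves (5).

**Step 2: thinning.** Under $\mathbb E_q$, let $B$ contain each node independently with probability $q$. Fix $0<z<1$. For $q\in[p,1]$ define
$$z_q=1-(1-z)(p/q)^4,\qquad \psi(q)=\mathbb E_q\,z_q^{\Phi_B/2}.$$
Every set function $f$ satisfies $q\,\partial_q\mathbb E_qf(B)=\mathbb E_q\sum_{i\in B}(f(B)-f(B-i))$. Also $q\,\partial_qz_q=4(1-z_q)$. With $\delta_i=(\Phi_B-\Phi_{B-i})/2\in[0,1]$, we get
$$
q\psi'(q)=\mathbb E_q\Big[z_q^{\Phi_B/2}\Big(2\Phi_B\frac{1-z_q}{z_q}-\sum_{i\in B}(z_q^{-\delta_i}-1)\Big)\Big]\ge0.
$$
The inequality holds because $z_q^{-\delta_i}-1\le\delta_i(1-z_q)/z_q$ by convexity, and $\sum_i\delta_i\le2\Phi_B$. Hence $\psi(p)\le\psi(1)$.

A $\mathrm{Bin}(n,m/n)$ variable is at most $m$ with probability at least $1/2$ [16]. On that event, $B$ can be enlarged to a uniform $m$-set. Since $\Phi_B$ increases with $B$,
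$$
\mathbb E\,z^{\Phi_S/2}\le2\psi(1)\le2\exp\{-\tfrac12(1-z)p^4\Phi_V\}. \tag{6}
$$
Given $S$, the mean of $e^{(\mathcal L(\Sigma')-\mathcal L(\Sigma))/2}$ is $\alpha_S\le e^{-\Phi_S/4}$. Taking $z=e^{-1/2}$ in (6) proves part (1). ∎

### Part (2): prediction

The main work is the following lemma.

**Lemma 7.** *Let $2\le m<|U|\le2m$. Let $P$ be a walk-summable precision on $U$, let $\Gamma\succeq P^{-1}$, and put $\varphi=\operatorname{tr}(I-P^{-1}\Gamma^{-1})$. Let $S$ be a uniform $m$-subset of $U$, and $T=U\setminus S$. Given $S$, let $\zeta\sim\mathcal N(0,\Gamma_{T|S}-P_T^{-1})$ and $\bar v_i=(P_T^{-1})_{ii}$. Then*
$$W=\sum_{i\in T}\min\{1,\zeta_i^2/\bar v_i\}\qquad\text{satisfies}\qquad\mathbb E\,e^{W/576}\le e^{\varphi}.$$

*Proof.* Rescaling the coordinates changes neither $\varphi$ nor the law of $W$. We may therefore assume that $P$ is strictly diagonally dominant.

**Step 1: a latent representation of $\zeta$.** Let $F=(\Gamma-P^{-1})^{1/2}$. Take $g\sim\mathcal N(0,P^{-1})$ and $\xi\sim\mathcal N(0,I)$, independent of each other and of $S$. Then $X=g+F\xi$ has covariance $\Gamma$. For $B\subseteq U$, let $P^{(B)}$ be the precision of $g_B$, and define
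$$\mathcal E_B(x)=x_B^\top P^{(B)}x_B=\min\{\tilde x^\top P\tilde x:\tilde x_B=x_B\}.$$
For $i\notin B$, let $\rho_{B,i}$ be the linear form with $\rho_{B,i}(g)=g_i-\mathbb E[g_i\mid g_B]$. Then
$$\mathcal E_{B+i}(x)-\mathcal E_B(x)=\rho_{B,i}(x)^2/\operatorname{Var}(g_i\mid g_B). \tag{7}$$

The posterior precision of $\xi$ given $X_B$ is the matrix $J_B$ with $x^\top J_Bx=\|x\|^2+\mathcal E_B(Fx)$. It increases with $B$. Apart from ones, its eigenvalues are those of $P^{(B)}\Gamma_B$. Put
$$z_B=F\big(\xi-\mathbb E[\xi\mid X_B]\big).$$
We record three facts.

- For fixed $B''\subseteq B'\subseteq B$, the vectors $z_B$, $z_{B'}-z_B$ and $z_{B''}-z_{B'}$ are independent centred Gaussians, by orthogonality of martingale increments.
- $\mathcal E_B(z_B)$ is a weighted sum of independent $\chi_1^2$ variables. The weights are the eigenvalues of $I-J_B^{-1}$. They lie in $[0,1]$, and their sum satisfies $\operatorname{tr}(I-J_B^{-1})\le\operatorname{tr}(I-J_U^{-1})=\varphi$.
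- We may take $\zeta_i=\rho_{S,i}(z_S)$. Indeed, $X_i-\mathbb E[X_i\mid X_S]=\rho_{S,i}(g)+\rho_{S,i}(z_S)$ for $i\in T$. The vector of first terms has covariance $P_T^{-1}$ and is independent of $(g_S,\xi)$. The vector of second terms therefore has covariance $\Gamma_{T|S}-P_T^{-1}$.

**Step 2: local energies.** We remove signs with Gremban's double cover [17]. Form a network on $\widetilde U=\{0\}\cup\{\pm i:i\in U\}$ as follows.

- Join each of $\pm i$ to $0$ with conductance $P_{ii}-\sum_{j\ne i}|P_{ij}|>0$.
- If $P_{ij}<0$, join $i$ to $j$ and $-i$ to $-j$, each with conductance $|P_{ij}|$.
- If $P_{ij}>0$, join $i$ to $-j$ and $-i$ to $j$, each with conductance $|P_{ij}|$.

Extend $x\in\mathbb R^U$ by $x_{-i}=-x_i$ and $x_0=0$. Its Dirichlet energy in this network is $2x^\top Px$.

Now minimise the energy over the vertices outside $\widetilde B=\{0\}\cup\{\pm i:i\in B\}$. Eliminating one vertex $v$ adds $c(a,v)c(v,b)/\sum_uc(v,u)\ge0$ to each remaining conductance $c(a,b)$. The resulting conductances $c_B$ are invariant under the sign flip, and they can only increase when $B$ shrinks. The minimiser is unique, so it is odd when its boundary values are odd. Therefore
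$$2\mathcal E_B(x)=\sum_{\{a,b\}\subset\widetilde B}c_B(a,b)(x_a-x_b)^2 .$$

For $i\in B$, define the local energy $\mathcal E_{B,i}(x)=\sum_{b\in\widetilde B}c_B(i,b)(x_i-x_b)^2$. It has three properties.

**(a)** $\sum_{i\in B}\mathcal E_{B,i}\le2\mathcal E_B$. The sums at $i$ and $-i$ are equal, and each edge has two ends.

**(b)** $\mathcal E_B-\mathcal E_{B-i}\le\mathcal E_{B,i}$. In the expression for $2\mathcal E_B$, the edges meeting $\pm i$ contribute at most $2\mathcal E_{B,i}$. The others contribute at most $2\mathcal E_{B-i}$, by monotonicity of conductances.

**(c)** If a random $B'\subseteq B$ contains $i$ surely and each other node with probability at least $1/2$, then
$$\mathbb E\min\{1,\mathcal E_{B',i}(x)\}\ge\tfrac12\min\{1,\mathcal E_{B,i}(x)\}.$$
To see this, assume $A=\mathcal E_{B,i}(x)>0$, and let $A'$ be the sum of its terms with $b\in\widetilde{B'}$. Then $\mathcal E_{B',i}(x)\ge A'$, $\mathbb EA'\ge A/2$, and $\min\{1,A'\}\ge(A'/A)\min\{1,A\}$.

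For $i\notin B$, define the score
$$e_i(B)=\min\{1,\mathcal E_{B+i,i}(z_B)\}.$$

**Step 3: leave-one-out scores are small.** Fix $B\subseteq S$ with $|B|\ge2$, and put $Y=\mathcal E_S(z_S)$. We claim that
$$\sum_{i\in B}\mathbb E[e_i(B-i)\mid z_S]\le2Y+8\varphi. \tag{8}$$
Write $z_{B-i}=z_B+\eta_i$. Since $\eta_i$ is centred and independent of $(z_B,z_S)$,
$$\mathbb E[e_i(B-i)\mid z_S]\le\mathbb E[\mathcal E_{B,i}(z_B)\mid z_S]+\min\{1,\mathbb E\,\mathcal E_{B,i}(\eta_i)\}.$$
By (a) and Step 1, the first terms sum to at most
$$2\mathcal E_B(z_S)+2\mathbb E\,\mathcal E_B(z_B-z_S)\le2Y+2\mathbb E\,\mathcal E_B(z_B)\le2Y+2\varphi .$$

For the second terms, $\eta_i$ has covariance $F(J_{B-i}^{-1}-J_B^{-1})F$. By (7), $J_B-J_{B-i}$ has rank at most one. Using (a) again,
$$\mathbb E\,\mathcal E_{B,i}(\eta_i)\le2\mathbb E\,\mathcal E_B(\eta_i)\le2\operatorname{tr}(J_BJ_{B-i}^{-1}-I)=2(\chi_i-1),$$
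where
$$\chi_i=\frac{\det J_B}{\det J_{B-i}}=\frac{P^{(B)}_{ii}}{(\Gamma_B^{-1})_{ii}}\ge1 .$$
The second equality follows from $\det J_B=\det P^{(B)}\det\Gamma_B$ and Cramer's rule. For $\chi\ge1$ we have $\min\{1,2(\chi-1)\}\le3(1-1/\chi)$. Applying (4) to $P^{(B)}$ and $\Gamma_B$, the second terms sum to at most $6\operatorname{tr}(I-J_B^{-1})\le6\varphi$. This proves (8).

**Step 4: from leave-one-out to held-out scores.** Order $U$ uniformly at random as $i_1,i_2,\dots$, independently of $(g,\xi)$. Let $S_t=\{i_1,\dots,i_t\}$ and $S=S_m$. For $\lceil m/2\rceil\le t\le m-1$, put
$$a_t=\frac1{|U|-t}\sum_{i\notin S_t}e_i(S_t),\qquad b_t=e_{i_{t+1}}(S_t).$$
Given $(g,\xi,i_1,\dots,i_t)$, the variable $b_t\in[0,1]$ has mean $a_t$. So $e^{-b_t}$ has conditional mean at most $1-a_t/2\le e^{-a_t/2}$. Iterating gives $\mathbb E\exp\sum_t(a_t/2-b_t)\le1$. With $\mathcal F=\sigma(S,z_S)$, Jensen's inequality yields
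$$\mathbb E\exp\Big\{\sum_t\mathbb E[a_t/2-b_t\mid\mathcal F]\Big\}\le1. \tag{9}$$
Given $\mathcal F$, the ordering of $S$ is still uniform.

First consider $b_t$. The node $i_{t+1}$ is uniform in $S_{t+1}$, so (8) gives $\mathbb E[b_t\mid\mathcal F]\le(2Y+8\varphi)/(t+1)$. These bounds sum to at most $2Y+8\varphi$.

Next consider $a_t$, and fix $i\in T$. Given $S_t$ and $\mathcal F$, the increment $z_{S_t}-z_S$ is symmetric. A non-negative quadratic form $\mathcal Q$ satisfies $\max_\pm\mathcal Q(x\pm\eta)\ge\mathcal Q(x)$. Hence
$$\mathbb E[e_i(S_t)\mid\mathcal F,S_t]\ge\tfrac12\min\{1,\mathcal E_{S_t+i,i}(z_S)\}.$$
Each node of $S$ lies in $S_t$ with probability at least $1/2$. By (c), then (b) and (7),
$$\mathbb E[e_i(S_t)\mid\mathcal F]\ge\tfrac14\min\{1,\mathcal E_{S+i,i}(z_S)\}\ge\tfrac14\min\{1,\zeta_i^2/\bar v_i\}.$$
There are at least $m/3$ values of $t$, and $|U|-t\le3m/2$. Thus $\sum_t\mathbb E[a_t/2\mid\mathcal F]\ge W/36$.

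Inequality (9) now gives $\mathbb Ee^{W/36-2Y}\le e^{8\varphi}$, so $\mathbb Ee^{W/288-Y/4}\le e^{\varphi}$ by Jensen's inequality. By Step 1 and the bound $(1-\lambda/2)^{-1/2}\le e^{\lambda/2}$ on $[0,1]$, we have $\mathbb Ee^{Y/4}\le e^{\varphi/2}$. The Cauchy–Schwarz inequality completes the proof. ∎

**Completion of the proof.** Part (2) is immediate for $m=1$, since $\alpha_S\le1$ and $\mathcal R\le1$. Let $m\ge2$, and suppose first that $n\le2m$. Take $U=V$, with $P$ and $\Gamma$ as in (2), so that $\varphi=\Phi$. Let
$$\Lambda=\sum_{i\in T}\min\{1,\mathrm{KL}(\Pi_i\|\Pi_i')\}=m_*\mathcal R(\Sigma').$$
Under $\widetilde{\mathbb E}$, let $S$ be uniform and let $y_S$ be centred Gaussian with precision $(\Sigma_S^{-1}+\Sigma_S'^{-1})/2$. By (3), we must bound $\widetilde{\mathbb E}[\alpha_Se^{10^{-6}\Lambda}]$.

*Coupling with $\zeta$.* Write $\Pi_i=\mathcal N(\mu_i,v_i)$ and $\Pi_i'=\mathcal N(\mu_i',v_i')$. Take independent vectors with covariances $\Sigma$ and $\Sigma'$, and condition them to agree on $S$. Their common value has the law of $y_S/\sqrt2$ under $\widetilde{\mathbb E}$. Their difference on $T$ has covariance $2\Gamma_{T|S}$. The law of total covariance gives
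$$\widetilde{\operatorname{Cov}}\big(\tfrac12(\mu-\mu')\mid S\big)=\Gamma_{T|S}-\tfrac12(\Sigma_{T|S}+\Sigma'_{T|S}).$$
Since $P_T=\frac12(\Sigma_{T|S}^{-1}+\Sigma_{T|S}'^{-1})$, convexity of the matrix inverse shows that
$$A=\tfrac12(\Sigma_{T|S}+\Sigma'_{T|S})-P_T^{-1}\succeq0.$$
We can therefore realise the vector of Lemma 7 as $\zeta=\frac12(\mu-\mu')+\eta$, where, given $S$, $\eta\sim\mathcal N(0,A)$ is independent of $y_S$.

*Domination of the loss.* The formula $1/\bar v_i=\min\{x^\top P_Tx:x_i=1\}$ gives $1/\bar v_i\ge\frac12(1/v_i+1/v_i')$. Hence
$$
\widetilde{\mathbb E}[\zeta_i^2/\bar v_i\mid S,y_S]\ge\frac12\Big(\frac1{v_i}+\frac1{v_i'}\Big)\Big(\frac{(\mu_i-\mu_i')^2}4+\frac{v_i+v_i'}2\Big)-1=\frac{\mathrm{KL}(\Pi_i\|\Pi_i')+\mathrm{KL}(\Pi'_i\|\Pi_i)}4 .
$$
Every real Gaussian $Z$ satisfies $\mathbb E\min\{1,Z^2\}\ge\frac13\min\{1,\mathbb EZ^2\}$. To check this, apply $\min\{1,x\}\ge x-x^2/4$ to $x=2Z^2/(3\max\{1,\mathbb EZ^2\})$ and use $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. It follows that
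$$\Lambda\le12\,\widetilde{\mathbb E}[W\mid S,y_S].$$

*Combining the bounds.* Lemma 7 and Jensen's inequality give $\widetilde{\mathbb E}e^{\Lambda/6912}\le e^{\Phi}$, and hence $\widetilde{\mathbb E}e^{\Lambda/(64\cdot6912)}\le e^{\Phi/64}$. Since $p\ge1/2$, inequality (6) with $z=e^{-1}$ gives $\mathbb E\alpha_S^2\le2e^{-\Phi/64}$. By Cauchy–Schwarz,
$$\widetilde{\mathbb E}\big[\alpha_Se^{\Lambda/884736}\big]\le\sqrt2 .$$
This proves part (2) when $n\le2m$.

*The case $n>2m$.* We use a ghost sample, as in Vapnik–Chervonenkis theory. Form $U$ by adding $m$ uniformly random held-out nodes to $S$. Given $U$, the set $S$ is uniform in $U$. The marginals on $U$ are walk-summable and give the same predictive laws. The case already proved therefore applies to the sum $\Lambda$ over $U\setminus S$. Finally, $\mathbb E[\Lambda\mid S,y_S]=m\mathcal R(\Sigma')$, and conditional Jensen's inequality finishes the proof. ∎

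## B Full proof of Theorem 2

**Step 1: the countable family.** Let $q_j=y_S^\top(\Sigma_j)_S^{-1}y_S$. Under the tilted law of Appendix A with $\Sigma'=\Sigma_j$, the covariance of $y_S$ is at most $2(\Sigma_j)_S$. Thus
$$\mathbb E\exp\{\tfrac12(\mathcal L(\Sigma_j)-\mathcal L(\Sigma))+q_j/(8n)\}\le(1-\tfrac1{2n})^{-m/2}\le2 .$$
As in [8], apply Markov's inequality and a union bound to this estimate and to both parts of Theorem 1. With probability at least $1-\delta$, for every $j$,
$$
\max\Big\{10^{-6}m_*\mathcal R(\Sigma_j),\ \tfrac16p^4\Phi(\Sigma,\Sigma_j),\ \frac{q_j}{8n}\Big\}\le X_j:=\tfrac12(\mathcal L(\Sigma)-\mathcal L(\Sigma_j))+\pi_j+\log\frac6\delta .
$$

**Step 2: nearby covariances.** Let $\Sigma'$ be close to $\Sigma_j$. Then $\mathcal L(\Sigma')-\mathcal L(\Sigma_j)\le\frac\epsilon2(n+q_j)$. Since $0\le q_j\le8nX_j$, rearranging gives
$$1+X_j\le\mathcal L(\Sigma)-\mathcal L(\Sigma')+2\pi_j+2\log(20/\delta). \tag{10}$$
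The logarithms of the ordered eigenvalues of $\Sigma^{-1}\Sigma'$ and $\Sigma^{-1}\Sigma_j$ differ by at most $\epsilon$. Hence $\Phi(\Sigma,\Sigma')\le\Phi(\Sigma,\Sigma_j)+1$.

At a held-out node, let $\mathcal N(\mu,v)$, $\mathcal N(\mu^\circ,v^\circ)$ and $\mathcal N(\mu',v')$ be the predictions of $\Sigma$, $\Sigma_j$ and $\Sigma'$. A conditional variance is a minimal residual variance, so $|\log(v'/v^\circ)|\le\epsilon$. Write $\mu'-\mu^\circ=a^\top y_S$. Computing under $\Sigma_j$,
$$v^\circ+a^\top(\Sigma_j)_Sa=\operatorname{Var}_{\Sigma_j}(y_i-\mu')\le e^\epsilon v'\le e^{2\epsilon}v^\circ .$$
Cauchy–Schwarz gives $(\mu'-\mu^\circ)^2\le3\epsilon v^\circ q_j$.

Let $\mathrm{KL}^\circ$ and $\mathrm{KL}'$ be the divergences from the true prediction to the other two. If $\mathrm{KL}^\circ\le1$, then $v/v^\circ\le5$, and the Gaussian formula gives $\mathrm{KL}'\le3\,\mathrm{KL}^\circ+C\epsilon(1+q_j)$. If $\mathrm{KL}^\circ>1$, the capped version of this inequality is trivial. Therefore
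$$m_*\mathcal R(\Sigma')\le3m_*\mathcal R(\Sigma_j)+C(1+X_j).$$
Step 1 and (10) complete the proof. ∎

## C Full proof of Proposition 3

Pinsker's inequality and the triangle inequality show that any three laws satisfy
$$\min\{1,\mathrm{KL}(\Pi\|\hat\Pi)\}+\min\{1,\mathrm{KL}(\Pi'\|\hat\Pi)\}\ge\mathrm{TV}(\Pi,\Pi')^2. \tag{11}$$

**Step 1: a criterion.** Consider two models indexed by $\lambda\in\{1,10\}$, with a small parameter $\varepsilon$. Suppose that, after a coordinate rescaling independent of $\lambda$, the snapshot is
$$B_{\varepsilon,\lambda}\,\xi+(\varepsilon/\lambda)B'_{\varepsilon,\lambda}\,\xi',$$
where $\xi\in\mathbb R^m$ and $\xi'\in\mathbb R^{n-m}$ are independent standard Gaussians. Suppose also that, as $\varepsilon\to0$, $[B_{\varepsilon,\lambda},B'_{\varepsilon,\lambda}]$ tends to an invertible matrix $[B,B']$ independent of $\lambda$, and that every $m\times m$ minor of $B$ is non-zero.

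For every $S$, the two training covariances have the same non-singular limit. The total variation distance between the training laws therefore tends to zero.

For $i\notin S$, the Cauchy–Binet formula shows that the covariance on $S+i$ has determinant $(\varepsilon/\lambda)^2(c_{S,i}+o(1))$. The constant is independent of $\lambda$. It is positive because the rows $S+i$ of $B$ have rank $m$, while those of $[B,B']$ have rank $m+1$. Hence the ratio of the two predictive variances tends to $100$ at every held-out node.

Two Gaussians with variance ratio at least $81$ have total variation distance at least $3/4$. This follows by considering the interval of two standard deviations around the mean of the narrower one. By (11), the average of the two expected risks is at least $\frac12\cdot\frac9{16}(1-o(1))$, uniformly over rules. This exceeds $1/4$ for small $\varepsilon$.

**Step 2: stationary kernels.** The path Laplacian has distinct eigenvalues. Its eigenvectors have entries $\cos(\pi k(i-\frac12)/n)$, for $0\le k<n$. Give the first $m$ modes variance $1$ and the others variance $\varepsilon^2/\lambda^2$. The first $m$ eigenvectors are Chebyshev polynomials of degrees $0,\dots,m-1$ evaluated at distinct points. Their maximal minors are non-zero multiples of Vandermonde determinants, so Step 1 applies.

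**Step 3: squared precisions.** Take the complete bipartite graph with $m$ hubs and $n-m$ leaves. Give leaf $i$ and hub $j$ the weight $A_{ij}=1/(i+j)$. Every square minor of this Cauchy matrix is non-zero. Set $d=1$ on hubs, $d=\varepsilon^2$ on leaves, $\gamma=3$ and $2\tau=\lambda\varepsilon^2$.

If $Q_\gamma y$ is a standard Gaussian vector $(\xi,\xi')$, then $y$ has covariance $Q_\gamma^{-2}$. In the coordinates $g=D^{-3/2}y$, these equations read
$$
g_j+\lambda\varepsilon^2(Lg)_j=\xi_j\quad\text{(hubs)},\qquad (Lg)_i+\frac{\varepsilon^2}\lambda g_i=\frac\varepsilon\lambda\xi'_i\quad\text{(leaves)} .
$$
The coefficient matrix tends to $\begin{pmatrix}I&0\\-A&\Delta\end{pmatrix}$, where $\Delta$ is the diagonal matrix of leaf degrees. The first $m$ columns of its inverse form $B=\begin{pmatrix}I\\\Delta^{-1}A\end{pmatrix}$. All maximal minors of $B$ are non-zero, so Step 1 applies. ∎

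## D Full proof of Theorem 4

Let $\mathcal T$ be a random spanning tree, drawn with probability proportional to the product of its edge weights. Kirchhoff's theorem [18] states that $\mathbb P(\{i,j\}\in\mathcal T)=w_{ij}r_{ij}$. Hence $\operatorname{cut}(\gamma)=\mathbb E\operatorname{cut}_{\mathcal T}(\gamma)$, where $\operatorname{cut}_{\mathcal T}$ counts the tree edges across which $\gamma$ changes.

### Part (1): upper bound

The maximum in (1) is attained, because $\Theta$ is compact and $\operatorname{cut}$ is lower semicontinuous.

**Step 1: rounding.** On $\Theta_M$ we have $\|H_\gamma^{1/2}LH_\gamma^{1/2}\|\le2M^9$ and $M^{-1}I\preceq Q_\gamma\preceq M^{13}I$. Thus $\Sigma_\theta\succeq M^{-14}I$. Along a parameter direction of sup-norm one, the derivatives of $Q_\gamma$ and $\Sigma_\theta$ have norms at most $5M^{11}$ and $6M^{14}$.

Round each coordinate of $\theta$ to a grid of mesh $M^{-37}$ within its range, using the same rule for all $\gamma_i$. The relative change in the covariance is at most $6M^{-9}\le\epsilon/2$, so $\Sigma_\theta$ is close to its rounded version. Rounding does not increase the cut. Each coordinate has at most $N_0=M^{42}$ grid values.

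**Step 2: description lengths.** Sum over grid-valued exponent fields. By Jensen's inequality, and then by summing outward from a root of the tree,
$$
\sum_\gamma M^{-50\operatorname{cut}(\gamma)}\le\mathbb E\sum_\gamma M^{-50\operatorname{cut}_{\mathcal T}(\gamma)}\le N_0(1+N_0M^{-50})^{n-1}\le eN_0 .
$$
Therefore $\pi(\theta)=50\operatorname{cut}(\gamma)\log M+4\log N_0+1$ satisfies $\sum e^{-\pi}\le1$ on the full parameter grid.

**Step 3: conclusion.** Apply Theorem 2 to $\Sigma_{\hat\theta}$ and use the optimality of $\hat\theta$. With probability at least $1-\delta$, for every $\theta\in\Theta$,
$$Z\le C\big[\mathcal L(\Sigma)-\mathcal L(\Sigma_\theta)+100\operatorname{cut}(\gamma)\log M+8\log N_0+2+2\log(20/\delta)\big].$$
Taking $\Sigma_\theta=\Sigma$ gives the high-probability claim. For the other claim, fix $\theta$ and integrate the tail bound. The mean of $\mathcal L(\Sigma)-\mathcal L(\Sigma_\theta)$ is the average divergence between the marginals on $S$, which is at most the divergence on $V$. ∎

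### Part (2): lower bound

**Step 1: a hypercube of models.** As in [14], we perturb nodes of small resistance degree $\sum_jw_{ij}r_{ij}$. These degrees sum to $2(n-1)$, so fewer than $n/4$ of them exceed $8$. Choose a set $V_0$ of $\lfloor k/8\rfloor$ nodes that satisfy the non-degeneracy conditions and have resistance degree at most $8$.

Fix $\tau=M$, $s=1$ and $\sigma^2=0$. For $\omega\in\{0,1\}^{V_0}$, set $\gamma_i=\omega_i\log2/\log d_i$ on $V_0$, and $\gamma_i=0$ elsewhere. These models lie in $\Theta_M$ and have cut at most $k$. The vector $g=H_\gamma^{1/2}y$ has precision $\operatorname{diag}(\kappa)+2\tau L$, where $\kappa_i=2^{\omega_i}/d_i$ and $\omega_i=0$ off $V_0$.

**Step 2: one coordinate.** Fix $i\in V_0$, and let $j$ be its heaviest neighbour. Suppose that $i\notin S$ and $j\in S$, which has probability at least $p(1-p)$. Compare two models that differ only in $\omega_i$.

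Changing $\omega_i$ from $0$ to $1$ doubles $\kappa_i$. This multiplies the density of $g$ by at most $(1+\kappa_i\operatorname{Var}g_i)^{1/2}\le\sqrt2$. The map from $g_S$ to $y_S$ is unchanged. Hence the minimum of the two training densities has integral at least $1/\sqrt2$.

The predictive precision of $y_i$ is $1/d_i+2^{-\omega_i}a_i$, where
$$a_i=\min\Big\{\sum_{l\ne i}\kappa_lx_l^2+2\tau x^\top Lx:\ x_i=1,\ x_S=0\Big\}\ge2\tau w_{ij}\ge1/d_i .$$
The number $a_i$ does not depend on $\omega_i$. The two predictive variances thus have ratio at least $4/3$. Whatever their means, the two predictive laws have total variation distance at least an absolute constant.

**Step 3: averaging.** Draw $\omega$ uniformly and apply (11) to each coordinate, as in Assouad's method. The average risk is at least $c|V_0|p(1-p)/(n-m)\ge c'pk/n$. ∎

## E Full proof of Theorem 5

### Part (1): coupling and noise

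Let
$$\Omega=Q_\gamma/s=(sD)^{-1}+\operatorname{diag}(h)^{1/2}L\operatorname{diag}(h)^{1/2},$$
and define $\Omega'$ likewise. Write $\Sigma,\Sigma'$ for the two covariances, and put $\eta=\sigma^2-\sigma'^2$. All $h_i,h_i'$ lie in $[c_b,C_b]$, and $\|\Omega\|,\|\Omega'\|\le C_b$.

**Step 1: a matrix identity.** In the notation of (2), $P^{-1}(\Sigma^{-1}-\Sigma'^{-1})$ is similar to $-2\Xi$. Since $P\preceq(\Omega+\Omega')/2\preceq C_bI$,
$$\Phi=\tfrac14\|P^{-1/2}(\Sigma^{-1}-\Sigma'^{-1})P^{-1/2}\|_F^2\ge c_b\|\Sigma^{-1}-\Sigma'^{-1}\|_F^2 .$$
Expanding $\Omega(\Sigma-\Sigma')\Omega'$ in two ways gives
$$\Omega'-\Omega+\eta\,\Omega\Omega'=(I+\sigma^2\Omega)(\Sigma'^{-1}-\Sigma^{-1})(I+\sigma'^2\Omega'). \tag{12}$$
The left side therefore has squared Frobenius norm at most $C_b\Phi$.

**Step 2: distance-two pairs identify the noise.** This step adapts the sign argument in the proof of Proposition 1 of [1]. If $i,j$ are at graph distance two, the $(i,j)$ entry of the left side of (12) is $\eta\sum_l\Omega_{il}\Omega'_{lj}$. Only common neighbours $l$ contribute, and each contributes at least $c_b$ to the sum. Every node has a node at distance two, because $G$ is connected and $n\ge b+2$. Hence $n\eta^2\le C_b\Phi$. Substituting in (12) gives $\|\Omega'-\Omega\|_F^2\le C_b\Phi$.

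**Step 3: edges identify the coupling.** Put $x_i=\log(h_i'/h_i)$. On each edge, $|x_i+x_j|\le C_b|\Omega'_{ij}-\Omega_{ij}|$. By symmetry we may assume $s'\le s$. Then $\Omega'_{ii}-\Omega_{ii}\ge(h_i'-h_i)\deg(i)$, so the positive part satisfies $x_i^+\le C_b|\Omega'_{ii}-\Omega_{ii}|$. For any neighbour $j$ of $i$,
$$|x_i|\le x_i^++x_j^++|x_i+x_j| .$$
Choose one neighbour for each $i$, square and sum. Each node is chosen at most $b$ times, so $\sum_ix_i^2\le C_b\|\Omega'-\Omega\|_F^2\le C_b\Phi$. ∎

### Part (2): scalar exponent

For constant exponents, $x_i=a-(\gamma'-\gamma)\log d_i$ with $a$ independent of $i$. Thus $\sum_ix_i^2\ge(\gamma'-\gamma)^2\mathcal V$. The upper bound follows from part (1) and Theorem 4.

For the lower bound, fix $s=1$ and $\sigma^2=0$. Compare $(\gamma,\tau)=(0,1)$ with $(\gamma',\tau')=(t,\exp(t\,\overline{\log d}))$, where $0<t\le1$. Both lie in $\Theta$, and $x_i=-t(\log d_i-\overline{\log d})$. Both precisions have spectrum in $[c_b,C_b]$. The divergence between the laws of the full snapshot is therefore at most $C_b\|\Omega'-\Omega\|_F^2\le C_bt^2\mathcal V$. For $t^2=c_b\min\{1,1/\mathcal V\}$, their total variation distance is at most $1/2$. Le Cam's two-point argument then gives a worst-case mean squared error of at least $t^2/8$. ∎
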